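\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,fullpage}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{ex}[thm]{Example}
\newtheorem{rmk}[thm]{Remark}

\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cT}{\mathcal T}
\newcommand{\cS}{\mathcal S}
\newcommand{\cU}{\mathcal U}
\newcommand{\im}{\mathrm i}
\newcommand{\lb}{\llbracket}
\newcommand{\rb}{\rrbracket}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Stability Theorems for Tomographic Phase Retrieval with a Single Coded Aperture}
\author{Claude}
\date{Autonomous unpublished manuscript}

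\begin{abstract}
The noise stability of 3D tomographic phase retrieval is analyzed for objects of $n\times n\times n$ voxels. Order $n$ coded diffraction patterns are known to give uniqueness. It is proved that stability needs many more: for any $m\ge n$ directions and any masks, the worst-case noise amplification is at least $cn^{-3}\exp(cn^2/m)$. Conversely, let a single random phase mask stand one object width behind the object, and suppose that no projection is concentrated on a few pixels. Then, with high probability, $O(n^2)$ patterns determine the object in polynomial time and with polynomial noise amplification. Thus the stability threshold is $n^2$ patterns, up to logarithmic factors. If the mean of the object is not negligible, $n\log^{O(1)}n$ patterns suffice.
\end{abstract}

\maketitle

\section{Introduction}

Coherent X-ray and electron tomography record only intensities, so the reconstruction of a 3D specimen couples phase retrieval with computed tomography (CT). Under the Born and projection approximations, the dark-field datum in each direction is the diffraction pattern of a projection multiplied by a mask. The mask belongs to the instrument and is the same in every direction. A related experiment, with a randomized probe, is reported in \cite{RPI}.

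Fannjiang \cite{F1} showed that a random mask essentially reduces this problem to CT, and that $n+1$ patterns determine an $n\times n\times n$ object none of whose projections lies on a line. The reduction is refined in \cite{F2}, where the object is required to have nonzero mean. Noise stability and efficient reconstruction were left open in \cite{F1}. The simulations in \cite{F2,CF} are encouraging, but to our knowledge no guarantee has been proved for this model.

The existing theory of coded diffraction treats one signal seen through several independent masks \cite{CLS,GKK}. A logarithmic number of masks gives exact \cite{HL} and stable \cite{CJWX} recovery. In tomography, however, each projection is seen through only one mask, and retrieval from one pattern can be very ill-conditioned \cite{BEGM}. The stability estimates of \cite{MH} concern a linearized near-field model.

This paper addresses the stability question: how many diffraction patterns are needed to determine the object \emph{stably}, and can the object then be computed?

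The answer differs from that for uniqueness, and from that for CT, by a factor of about $n$. Section \ref{sec:discrete} sets up the discrete model and introduces \emph{rocked} schemes, in which each direction is accompanied by polylogarithmically many small tilts. Section \ref{sec:patterns} studies the patterns of such a scheme under one mask. In Section \ref{sec:stable} we first prove that these patterns are equivalent, up to a polylogarithmic factor and a negligible remainder, to the projections known up to one phase factor each (Theorem \ref{thm:reduction}). We then give a reweighted convex program that converges geometrically from any starting point (Theorem \ref{thm:algorithm}). What remains is to synchronize the phase factors. With $m$ directions this can amplify the noise by $\exp(cn^2/m)$, up to a polynomial factor, whatever the masks (Theorem \ref{thm:lower}). In particular every scheme with $n+1$ patterns is exponentially unstable. Finally, $O(n^2)$ patterns remove this obstruction, and $n\log^{O(1)}n$ patterns remove it for objects with non-negligible mean (Theorem \ref{thm:final}). Section \ref{sec:conclude} discusses the hypotheses and what remains open.

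Several ingredients are borrowed. The lower bound exhibits a failure of the strong complement property \cite{BCMN}, as do the instability results for Gabor measurements \cite{AG} and for critically sampled Gaussian frames \cite{Hag}. Here the failure persists at oversampling ratios of nearly $n$. The positive results rest on the consistency condition of the X-ray transform \cite{John}, in the form known as the frequency--distance relation \cite{ELL}. The algorithm is a variant of the reweighted PhaseLift heuristic \cite{CESV}, with eigenvector weights as in \cite{Dat}.

\section{Discrete tomography}\label{sec:discrete}

Throughout, $n$ exceeds an absolute constant, $L=\log n$, and $C,c>0$ denote absolute constants. The norm $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a matrix, and
\[
\dist(u,v)=\min_{\theta\in\R}\|u-e^{\im\theta}v\|.
\]
Let $\lb k,l\rb=\Z\cap[k,l]$ and
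\[
p=8n-1,\qquad \Z_p=\lb -4n+1,4n-1\rb,\qquad \Omega=\Z_p^2,\qquad N=p^2.
\]
Addition in $\Omega$ is modulo $p$.

An \emph{object} is a complex function on $\lb n,2n-1\rb^3$. This is the framework of \cite{AS,F1} on a grid of side $4n$, with the object placed in a corner. In that framework the intercepts of the $z$-lines are read in the plane $z=0$, where the mask acts, and likewise for the $x$- and $y$-lines. Our placement therefore leaves a gap of one object width between the object and the mask. The positive results use this gap.

Put $\widehat f(\omega)=\sum_x f(x)e^{-2\pi\im\,\omega\cdot x/p}$ for $\omega\in\R^3$. A direction $t$ is one of $x(a),y(a),z(a)$, where $a\in\R^2$ is a pair of slopes. By the discrete Fourier slice theorem \cite{AS}, the projection $f_t\in\C^\Omega$ has the discrete Fourier transform (DFT)
\begin{equation}\label{slice}
\widehat f_{z(a)}(\xi)=\widehat f(\xi_1,\xi_2,-a\cdot\xi),\qquad \xi\in\Omega.
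\end{equation}
For $x(a)$ and $y(a)$ the entry $-a\cdot\xi$ stands in the first and second place, respectively. We take \eqref{slice} as the definition. Thus $f_{z(a)}$ is the sum of the $n$ layers of $f$, the layer at depth $z$ being translated by $-za$ through Dirichlet interpolation. These translations are unitary, so
\begin{equation}\label{basic}
\|f_t\|\le\sqrt n\,\|f\|,\qquad \sum_{k\in\Omega}f_t(k)=\widehat f(0).
\end{equation}

\subsection{Rocked schemes}
Let $\varphi_{\ell,r}$ be the $r$-fold convolution of the uniform distribution on $\ell$ consecutive integers. Since $|\sin(\theta/2)|\ge|\theta|/\pi$ for $|\theta|\le\pi$,
\begin{equation}\label{spline}
\Big|\sum_j\varphi_{\ell,r}(j)e^{-\im j\theta}\Big|\le 2^{-r}\qquad\text{for }2\pi/\ell\le|\theta|\le\pi.
\end{equation}
Take $r=2\lceil L^3\rceil$, let $\ell$ be an odd integer nearest to $L^{47}$, and center $\varphi=\varphi_{\ell,r}$ at $0$. The window $\chi(j)=\varphi(j_1)\varphi(j_2)/\varphi(0)^2$ has as its support a square $J\subset\Z^2$ with $R\asymp L^{100}$ points. As $r$ is even, $\varphi$ is largest at $0$. Hence $0<\chi\le\chi(0)=1$ on $J$, and $\widehat\chi(\theta)=\sum_j\chi(j)e^{-\im j\cdot\theta}$ satisfies
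\begin{equation}\label{window}
|\widehat\chi|\le R,\qquad |\widehat\chi(\theta)|\le Re^{-L^3}\quad\text{for }2\pi/\ell\le|\theta|_\infty\le\pi.
\end{equation}
We define $\chi_0,J_0,R_0\asymp L^{18}$ in the same way from an odd integer $\ell_0$ nearest to $L^6$. This smaller window is used only in a proof.

Let $\Delta=1/(40n)$, and let $\cT$ be a set of at most $n^3$ directions. The \emph{rocked scheme} over $\cT$ is the set of views $\cS=\cT\times J$. For $s=(t,j)$ put
\[
P_sf=\chi(j)f_{t+\Delta j},\qquad Pf=(P_sf)_{s\in\cS},
\]
where $t+\Delta j$ is obtained by adding $\Delta j$ to the slopes of $t$. The factors $\chi(j)$ are numerical weights, so a direction occurring in several views need be recorded only once.

Call $u\in\C^\Omega$ \emph{spread} if
\[
u\ne0\quad\text{and}\quad\|u\|_\infty\le\eta\|u\|,\qquad \eta=L^{-701}.
\]
An object is spread for a scheme if all its projections in that scheme are spread. This condition takes the place of the non-line condition of \cite{F1}.

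\begin{rmk}\label{rmk:spread}
Let $f_{\rm av}=n^{-3}\widehat f(0)$ be the mean of $f$. The Lebesgue constant of Dirichlet interpolation is $O(L)$, so $\|f_t\|_\infty\le CnL^2\|f\|_\infty$. By \eqref{basic}, $\|f_t\|\ge n^3|f_{\rm av}|/p$. Hence every object with $0<\|f\|_\infty\le\sqrt n\,|f_{\rm av}|$ is spread for every scheme. No sharp edge or tight support is required.
\end{rmk}

\subsection{Parallax}
Under a small tilt, different layers move across the mask at different speeds. Neighboring projections are therefore not translates of one image. They do, however, satisfy a linear constraint.

Let $I\subset\Z^2$ be a square and $1/n\le\vartheta\le1$. For each DFT frequency $\theta\in[-\pi,\pi)^2$ of $I$ set
\[
B_\theta=\{\xi\in\Omega:\ |\theta-2\pi\Delta z\xi/p|_\infty<\vartheta\ \text{ for some } z\in\lb n,2n-1\rb\}.
\]
Let $V(I,\vartheta)$ be the space of arrays $(u_j)_{j\in I}$, $u_j\in\C^\Omega$, whose DFT on $I\times\Omega$ is supported in $\{(\theta,\xi):\xi\in B_\theta\}$. For $S\subset\Omega$, let $Q_S$ multiply every $u_j$ by the indicator of $S$, and write $Q_k=Q_{\{k\}}$.

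\begin{lem}\label{lem:parallax}
{\rm(a)} We have $|B_\theta|\le C\vartheta N$. The orthogonal projector $\Pi$ onto $V(I,\vartheta)$ satisfies $\|Q_k\Pi Q_k\|\le C\vartheta$ for all $k\in\Omega$.

{\rm(b)} Let $\psi$ be supported in $I$, with $|\widehat\psi(\theta)|\le\delta$ for $\vartheta\le|\theta|_\infty\le\pi$. Then for every object $g$ and direction $t$, the array $(\psi(j)g_{t+\Delta j})_{j\in I}$ is within $\delta\sqrt n\|g\|$ of $V(I,\vartheta)$.
\end{lem}

\begin{proof}
Because $z\ge n$, the set $B_\theta$ lies within sup-distance $7\vartheta p$ of $\R\theta$. This bounds its size. The operator $Q_k\Pi Q_k$, viewed on $\C^I$, is circulant with eigenvalues $|B_\theta|/N$. This proves (a).

Let $\widehat g_z$ be the 2D DFT of the layer at depth $z$, and let $a$ be the slopes of $t$. By \eqref{slice}, the DFT of the array in (b) is
\[
\sum_z\widehat g_z(\xi)\,e^{2\pi\im z a\cdot\xi/p}\,\widehat\psi(\theta-2\pi\Delta z\xi/p).
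\]
There is no aliasing in $\theta$, since $|2\pi\Delta z\xi/p|_\infty\le\pi/20$. So for $\xi\notin B_\theta$ this has modulus at most $\delta\sum_z|\widehat g_z(\xi)|$. Now apply Cauchy--Schwarz and Parseval.
\end{proof}

\section{Diffraction patterns}\label{sec:patterns}

The mask values $\mu(k)$, $k\in\Omega$, are independent and uniform on the unit circle. For $u\in\C^\Omega$ put
\[
\cU u(w)=\sum_{k\in\Omega}\mu(k)u(k)e^{-2\pi\im k\cdot w/p},\qquad w\in\Omega.
\]
We write $\av{\cdot}$ for the average over the detector pixels $w$, so that $\av{|\cU u|^2}=\|u\|^2$. The data are the amplitudes
\[
b(f)=(b_s(f))_{s\in\cS},\qquad b_s(f)=|\cU P_sf|,
\]
measured in the norm $\|b\|^2=\sum_s\av{|b_s|^2}$. The detector need not be oversampled.

We use the following standard facts \cite{LT,Tropp,Ver}. Here $\nu$ is a vector of independent uniform signs.
\begin{itemize}
\item \emph{Hoeffding.} If $Y_k$ are independent and centered with $|Y_k|\le a_k$, then $\Prob(|\sum Y_k|>x\|a\|)\le4e^{-x^2/4}$.
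\item \emph{Hanson--Wright.} If $M$ has zero diagonal, then $\Prob(|\nu^TM\nu|>x\|M\|_F)\le Ce^{-cx}$.
\item \emph{Matrix Khintchine.} For matrices $M_k$ of dimensions at most $n^4$,
\[
\E\Big\|\sum\nu_kM_k\Big\|\le C\sqrt L\,\max\Big(\Big\|\sum M_k^*M_k\Big\|,\Big\|\sum M_kM_k^*\Big\|\Big)^{1/2}.
\]
\item \emph{Talagrand.} A convex $\lambda$-Lipschitz function $Z$ of independent variables in the unit disc satisfies $\Prob(Z>\E Z+x\lambda)\le Ce^{-cx^2}$.
\item \emph{Dual Sudakov.} The Euclidean unit ball of a subspace of $\C^\Omega$ contains a sup-norm $\delta$-net of log-cardinality at most $C(\E\|Y\|_\infty/\delta)^2$, where $Y$ is a standard Gaussian vector in the subspace.
\end{itemize}

\subsection{Two random matrix estimates}
By Lemma \ref{lem:parallax}, the projector onto $V(J,2\pi/\ell)$ satisfies
\begin{equation}\label{pinch}
\|Q_k\Pi Q_k\|\le\gamma\quad\text{for all }k\in\Omega,\qquad \gamma=CL^{-47}\ge 1/R.
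\end{equation}
Call a subspace of $\C^{J\times\Omega}$ \emph{thin} if its projector is a sum $\Pi+\Pi'$ of orthogonal projectors, where $\Pi$ satisfies \eqref{pinch} and $\Pi'$ has rank at most $R$. The point of the next lemma is that the absolute values are inside the sum, although all views share the same signs.

\begin{lem}\label{lem:signs}
Let $V_1,V_2$ be thin. Let $A_j$, $j\in J$, be $\Omega\times\Omega$ matrices of norm at most $1$ with entries of modulus at most $R^{-7}$. Let $\nu,\nu'$ be independent diagonal matrices of independent signs. With probability at least $1-n^{-50}$,
\[
\sum_{j\in J}|u_j^*\nu A_j\nu'v_j|\le C\sqrt{\gamma L}\,\|u\|\|v\|\qquad\text{for all }u\in V_1,\ v\in V_2.
\]
\end{lem}

\begin{proof}
Let $\Pi_1,\Pi_2$ be the projectors onto $V_1,V_2$. Put $A=\bigoplus_jA_j$ and $B=A\nu'\Pi_2$. We first show that, with probability at least $1-n^{-60}$,
\begin{equation}\label{rows}
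\|Q_SB\|^2\le2\gamma\qquad\text{whenever }|S|\le R^3.
\end{equation}
Write $\Pi_2=\Pi+\Pi'$ and expand
\[
BB^*=\sum_kAQ_k\Pi Q_kA^*+\sum_kAQ_k\Pi'Q_kA^*+\sum_{k\ne l}\nu'_k\nu'_lAQ_k\Pi_2Q_lA^*.
\]
The first sum has norm at most $\gamma$. The second is positive semidefinite, and its compression by $Q_S$ has trace at most $|S|R^{-14}\tr\Pi'\le R^{-10}$. Each entry of the third is a quadratic form in $\nu'$. Its matrix is the off-diagonal part of $\diag(x)M\diag(\bar y)$, where $M$ is a block of $\Pi_2$ and $x,y$ are rows of the $A_j$. Its Frobenius norm is at most $\|x\|\|y\|_\infty\le R^{-7}$. By Hanson--Wright, all these entries are at most $CLR^{-7}$ with the stated probability. The compression of the third sum has at most $R^4$ rows, so its norm is at most $CLR^{-3}$. This proves \eqref{rows}.

Fix such a $\nu'$. Let $\sigma\in\{\pm1,\pm\im\}^J$ act by multiplying the $j$th view by $\sigma_j$. It suffices to bound $\|\Pi_1\nu\sigma B\|$ for all $4^R$ choices of $\sigma$. Fix one and replace $B$ by $\sigma B$. This preserves \eqref{rows} and the bound $\|B\|\le1$.

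We have $\Pi_1\nu B=\sum_k\nu_kM_k$ with $M_k=\Pi_1Q_kB$. The low-rank part of $\Pi_1$ has trace at most $R$, so at most $R/\gamma\le R^2$ pixels have $\|Q_k\Pi_1Q_k\|>2\gamma$. By \eqref{rows} they contribute at most $\sqrt{2\gamma}$ in total. For the other pixels,
\[
M_k^*M_k\preceq2\gamma B^*Q_kB,\qquad M_kM_k^*\preceq2\gamma\,\Pi_1Q_k\Pi_1.
\]
Matrix Khintchine gives $\E\|\Pi_1\nu B\|\le C\sqrt{\gamma L}$.

For a unit vector $u$, the set $S(u)=\{k:\|Q_ku\|^2>R^{-3}\}$ has at most $R^3$ elements. Define
\[
Z(\nu)=\sup\Big\{\Big|\sum_{k\notin S(u)}\nu_k\,u^*Q_kBv\Big|:\ u\in V_1,\ \|u\|=\|v\|=1\Big\}.
\]
By \eqref{rows}, $Z$ differs from $\|\Pi_1\nu B\|$ by at most $\sqrt{2\gamma}$. Moreover $Z$ is convex and $R^{-3/2}$-Lipschitz. Hence $\Prob(Z>\E Z+\sqrt\gamma)\le Ce^{-cR^2}$, which is small enough for the union bound over $\sigma$.
\end{proof}

The second estimate says that a band-limited vector cannot be focused through the mask. It is a form of the bound for random convolutions in \cite{KMR}; a related bound for independent masks is used in \cite{CJWX}. We include a short proof.

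\begin{lem}\label{lem:focus}
Let $B\subset\Omega$ with $|B|\le\beta N$. With probability at least $1-n^{-20}$,
\[
\av{1_S|\cU u|^2}\le CL^3\beta\|u\|^2
\]
for all $u$ with DFT supported in $B$ and all $S\subset\Omega$ with $|S|\le\beta N$.
\end{lem}

\begin{proof}
Put $\|u\|_\mu=\max_S\av{1_S|\cU u|^2}^{1/2}\le\|u\|$. Vectors in the unit ball of the subspace have $\|u\|_\infty\le\sqrt\beta$. By dual Sudakov, this ball contains sup-norm nets of mesh $\delta_i=2^{-i}\sqrt\beta$ and log-cardinality at most $CL4^i$, for $0\le i\le\lceil\log_2p\rceil$. We take $\{0\}$ as the first net.

Write $u$ as the sum of the increments $y_i$ between its successive approximants, plus a remainder of Euclidean norm at most $\sqrt\beta$. There are at most $\exp(CL4^i)$ possible $y_i$, each with $\|y_i\|\le2$ and $\|y_i\|_\infty\le3\delta_i$. For a fixed one, Hoeffding gives $\E\|y_i\|_\mu\le\sqrt\beta\,\E\|\cU y_i\|_\infty\le C\sqrt{\beta L}$. Also $\|y_i\|_\mu$ is convex and $3\delta_i$-Lipschitz in $\mu$. By Talagrand's inequality and a union bound, all increments satisfy $\|y_i\|_\mu\le C\sqrt{\beta L}$ with the stated probability. Sum over the $O(L)$ levels.
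\end{proof}

\subsection{Speckle statistics}
Fix a spread object $f$ and put
\[
\beta_s=\|P_sf\|,\qquad e_s=P_sf/\beta_s,\qquad E_s=\cU e_s.
\]
The following forms measure the deviation from the Gaussian fourth-moment formula:
\begin{align*}
W_s(u,v)&=\av{|E_s|^2\,\overline{\cU u}\;\cU v}-u^*v-(u^*e_s)(e_s^*v),\\
W'_s(u,v)&=\av{\bar E_s^2\,\cU u\;\cU v}-2(e_s^*u)(e_s^*v).
\end{align*}
When $t\in\cT$ is fixed we write $j$ for the view $(t,j)$.

\begin{lem}\label{lem:wick}
Fix $t\in\cT$ and let $V_t=V(J,2\pi/\ell)+\{(\alpha_je_j)_{j\in J}:\alpha\in\C^J\}$. With probability at least $1-n^{-10}$, we have $\max_j\|E_j\|_\infty\le C\sqrt L$ and
\[
\sum_{j\in J}\big(|W_j(u_j,v_j)|+|W'_j(u_j,v_j)|\big)\le CL^{-22}\|u\|\|v\|\qquad\text{for all }u,v\in V_t.
\]
\end{lem}

\begin{proof}
The first bound is Hoeffding's. Suppress $j$ for the moment. Both averages have the form
\begin{equation}\label{quad}
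\sum_{k_1+k_2=k_3+k_4}\overline{\mu x_1}(k_1)\,\overline{\mu x_2}(k_2)\,\mu x_3(k_3)\,\mu x_4(k_4),
\end{equation}
where $(x_1,\dots,x_4)$ is $(u,e,e,v)$ for $W$ and $(e,e,u,v)$ for $W'$.

\emph{Repeated indices.} These are of four types: $k_1=k_3$, $k_1=k_4$, $k_1=k_2$ and $k_3=k_4$. Since $p$ is odd, two types overlap only when all four indices agree, and such terms sum to at most $\eta^2\|u\|\|v\|$. The first two types give exactly the terms subtracted in $W$ and $W'$.

For $W$, the third type equals $\sum_k\overline{\mu^2ue}(k)\,(\mu e*\mu v)(2k)$. Its modulus is at most $\eta\|E\|_\infty\|u\|\|v\|$, and the fourth type is symmetric. For $W'$, the third and fourth types are at most $\|u\|\|v\|$ times, respectively,
\[
\max_w\Big|\sum_k\mu(k)^2e(k)^2e^{-4\pi\im k\cdot w/p}\Big|\qquad\text{and}\qquad\|\mu e*\mu e\|_\infty.
\]
By Hoeffding both are at most $C\eta\sqrt L$, for all $j$, with probability at least $1-n^{-50}$. (In $(\mu e*\mu e)(l)$, group the terms into the disjoint pairs $\{k,l-k\}$.) After summing over $j$, all these errors are at most $C\eta\sqrt L\|u\|\|v\|$.

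\emph{Distinct indices.} Assign the pixels independently and uniformly to four classes $\Omega_1,\dots,\Omega_4$. The part of \eqref{quad} with distinct indices is $4^4$ times the expectation, over the assignment, of the sum restricted to $k_i\in\Omega_i$.

Fix an assignment. Summing over the two indices that carry $e_j$ leaves a kernel, which depends on $k_1-k_4$ for $W$ and on $k_3+k_4$ for $W'$. It is the correlation or the conjugated convolution of $\mu e_j1_{\Omega_i}$ and $\mu e_j1_{\Omega_{i'}}$, for two different classes. The norm of the associated matrix is at most the product of the sup norms of their DFTs. It is therefore always at most $N$, and by Hoeffding it is at most $CL$. Conditioning on one of the two classes shows likewise that the entries are at most $C\eta\sqrt L$. These bounds hold for all $j$ with probability at least $1-n^{-50}$.

Now multiply $\mu$ by independent signs on the two remaining classes. This changes neither its law nor the kernels. Absorb $\mu$ and the indicators of these classes into the matrices, and divide by $CL$. The space $V_t$ and its conjugate are thin, and $\eta\le R^{-7}$, so Lemma \ref{lem:signs} applies. Let $Z$ be the supremum, over unit $u,v\in V_t$, of the sum over $j$ of the moduli of the restricted sums. We have shown that $Z\le N$ always, and that
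\[
Z\le\delta:=CL^{3/2}\sqrt\gamma\le CL^{-22}
\]
with probability at least $1-2n^{-50}$. Hence $\E(Z-\delta)_+\le2Nn^{-50}$ for every assignment. By Markov's inequality, the average of $Z$ over assignments is at most $2\delta$ with probability at least $1-n^{-20}$.
\end{proof}

For an object $g$, let $g^\perp$ be its component orthogonal to $f$, and put
\[
h_s(g)=(I-e_se_s^*)P_sg,\quad H_s(g)=\cU h_s(g),\quad [g]^2=\sum_s\|h_s(g)\|^2+e^{-2L^2}\|g^\perp\|^2.
\]

\begin{prop}\label{prop:speckle}
With probability at least $1-n^{-5}$, the following hold for all objects $g,g'$ and all sets $S_s\subset\Omega$ with $|S_s|\le L^{-40}N$:
\begin{gather}
\|E_s\|_\infty\le C\sqrt L\quad\text{and}\quad\av{|E_s|^4}\ge3/2\quad\text{for all }s,\label{s1}\\
\sum_s\big|\av{(|E_s|^2-1)\overline{H_s(g)}H_s(g')}\big|+\sum_s\big|\av{\bar E_s^2H_s(g)H_s(g')}\big|\le CL^{-22}[g][g'],\label{s2}\\
\sum_s\big|\av{|E_s|^2\bar E_sH_s(g)}\big|^2\le CL^{-44}[g]^2,\label{s3}\\
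\sum_s\av{1_{S_s}|H_s(g)|^2}\le CL^{-3}[g]^2.\label{s4}
\end{gather}
\end{prop}

\begin{proof}
Apply Lemma \ref{lem:wick} for every $t\in\cT$. Since $W_s(e_s,e_s)=\av{|E_s|^4}-2$, we get \eqref{s1}.

Next, $h_s(g)=h_s(g^\perp)$. By Lemma \ref{lem:parallax}(b) and \eqref{window}, the array $(h_{(t,j)}(g))_{j\in J}$ is within $ne^{-L^3}\|g^\perp\|\le n^{-10}[g]$ of $V_t$. The forms $W_s,W'_s$ have norm at most $CL$ on all of $\C^\Omega$, and $|\cT|\le n^3$, so this approximation error is negligible in \eqref{s2} and \eqref{s3}. Lemma \ref{lem:wick} and Cauchy--Schwarz over $t$ now give \eqref{s2}. Taking $u_j=\alpha_je_j$ in $W_j$ and optimizing over $\alpha$ gives \eqref{s3}.

For \eqref{s4}, fix $t\in\cT$ and $i\in J+J_0$. Let $I=i+J_0$ and $\psi(j)=\chi(j)\chi_0(j-i)$. The transform $\widehat\psi$ is a convolution, so \eqref{window} gives $|\widehat\psi(\theta)|\le RR_0e^{-L^3}$ for $4\pi/\ell_0\le|\theta|_\infty\le\pi$. Put $h_j=0$ and $S_j=\emptyset$ for $j\notin J$. As before, $(\chi_0(j-i)h_j(g))_{j\in I}$ is within $n^{-10}[g]$ of a deterministic space
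\[
V(I,4\pi/\ell_0)\oplus V',\qquad\dim V'\le R_0,
\]
where the sum is orthogonal. The set $S=\bigcup_{j\in I}S_j$ has $|S|\le CL^{-22}N$. We claim that every $u$ in this space satisfies
\begin{equation}\label{local}
\sum_{j\in I}\av{1_S|\cU u_j|^2}\le CL^{-3}\|u\|^2.
\end{equation}
On $V(I,4\pi/\ell_0)$, use Parseval in $j$ and apply Lemma \ref{lem:focus} to each $B_\theta$ with $\beta=CL^{-6}$. On $V'$, Hoeffding's inequality for an orthonormal basis gives $\sum_j|\cU u_j(w)|^2\le CLR_0\|u\|^2$ for every $w$, and $LR_0L^{-22}\le CL^{-3}$. These events hold for all $t,i,\theta$ with probability at least $1-n^{-10}$. This proves \eqref{local}, and hence
\[
\sum_j\chi_0(j-i)^2\av{1_{S_j}|H_j(g)|^2}\le CL^{-3}\sum_j\chi_0(j-i)^2\|h_j(g)\|^2+Cn^{-20}[g]^2.
\]
Sum over $i$ and $t$, and divide by $\|\chi_0\|^2\ge1$.
\end{proof}

\subsection{A dichotomy for the views}
We now allow mixtures of objects. Let $X=GG^*$, where the columns $g^1,g^2,\dots$ of $G$ are objects, and put
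\[
b_s(X)=\Big(\sum_i|\cU P_sg^i|^2\Big)^{1/2},\qquad[X]^2=\sum_i[g^i]^2.
\]
Note that $b_s(X)^2$ is linear in $X$. Decompose
\[
P_sG=e_s\lambda_s+h_s,\qquad\lambda_s=e_s^*P_sG,
\]
so that $\lambda_s$ is a row vector and the columns of $h_s$ are orthogonal to $e_s$. We write $|\cdot|$ for the Euclidean norm of a row vector, and set
\[
\tau_s=\|h_s\|_F,\quad\rho_s^2=\av{|b_s(X)-b_s(f)|^2},\quad\tau^2=\sum_s\tau_s^2,\quad\rho^2=\sum_s\rho_s^2.
\]
By the triangle inequality,
\begin{equation}\label{norms}
\big|\,\|P_sG\|_F-\beta_s\big|\le\rho_s,\qquad\|P_sG\|_F^2=|\lambda_s|^2+\tau_s^2.
\end{equation}

The next proposition adapts the $\ell^1$ argument for PhaseLift \cite{CL} to one view at a time. It needs no comparison between the intensities $\beta_s^2$ of different views.

\begin{prop}\label{prop:dichotomy}
On the event of Proposition \ref{prop:speckle}, every $X\succeq0$ admits a partition $\cS=\cS'\cup\cS''$ such that
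\begin{equation}\label{d1}
\sum_{s\in\cS'}\tau_s^2\le L^{44}\rho^2+CL^{-1}[X]^2,
\end{equation}
while every $s\in\cS''$ satisfies
\begin{equation}\label{d2}
\rho_s<\tau_s\le CL^{-21}|\lambda_s|,\qquad\|h_s\lambda_s^*\|\le CL^{-1/4}|\lambda_s|\tau_s.
\end{equation}
\end{prop}

\begin{proof}
Let $H_s(w)$ be the row vector with entries $H_s(g^i)(w)$, and define the matrices
\[
M_s=\av{(|E_s|^2-1)H_s^*H_s},\qquad M'_s=\av{\bar E_s^2H_s^TH_s}.
\]
Apply \eqref{s2} to $g=G\nu$ and $g'=G\nu'$, for independent sign vectors $\nu,\nu'$. The Khintchine--Kahane inequality gives $\E|\nu^TM\nu'|\ge c\|M\|_F$ for every matrix $M$, and $\E[g][g']\le[X]^2$. Applying \eqref{s2} also to $g=g'=g^i$, we obtain
\[
\sum_s\big(\|M_s\|+\|M'_s\|+|\tr M_s|\big)\le CL^{-22}[X]^2.
\]
Call $s$ \emph{regular} if
\begin{gather*}
\|M_s\|+\|M'_s\|+|\tr M_s|\le L^{-21}\tau_s^2,\qquad\big|\av{|E_s|^2\bar E_sH_s}\big|\le L^{-21}\tau_s,\\
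\av{|H_s|^2\,1_{\{|H_s|>L^{20}\tau_s\}}}\le L^{-2}\tau_s^2.
\end{gather*}
By Chebyshev's inequality the last set has at most $L^{-40}N$ pixels. So the preceding bound, \eqref{s3} and \eqref{s4} show that the sum of $\tau_s^2$ over irregular views is at most $CL^{-1}[X]^2$. Let $\cS''$ consist of the regular views with $\tau_s>L^{22}\rho_s$. Then \eqref{d1} holds.

Fix $s\in\cS''$ and drop the subscript. Put $K=H\lambda^*/|\lambda|$, or $K=0$ if $\lambda=0$. By Cauchy--Schwarz and \eqref{norms}, the intensity residual $Y=b(X)^2-b(f)^2$ satisfies $\av{|Y|}\le3\rho(|\lambda|+\tau)$. Since $\av{\bar EH}=0$,
\[
Y':=Y-\av Y|E|^2=2|\lambda|\re(\bar EK)+|H|^2-\tau^2|E|^2,
\]
and
\begin{equation}\label{resid}
\av{|Y'|}\le6L^{-22}\tau(|\lambda|+\tau).
\end{equation}
Multiply $Y'$ by $|E|^2$ and average. Regularity, \eqref{s1} and \eqref{resid} give
\[
-CL^{-21}\tau(|\lambda|+\tau)\le\av{|E|^2Y'}\le2L^{-21}|\lambda|\tau+(1+L^{-21})\tau^2-\tfrac32\tau^2.
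\]
Hence $\tau\le CL^{-21}|\lambda|$. Returning to the formula for $Y'$, we get
\[
\av{|\re(\bar EK)|}\le\frac{\av{|Y'|}+2\tau^2}{2|\lambda|}\le CL^{-21}\tau.
\]
Split the detector according to whether $|H|\le L^{20}\tau$. As $|K|\le|H|$,
\[
\av{(\re\bar EK)^2}\le C\sqrt L\,L^{20}\tau\cdot L^{-21}\tau+CL\cdot L^{-2}\tau^2\le CL^{-1/2}\tau^2.
\]
On the other hand, regularity gives
\[
2\av{(\re\bar EK)^2}=\av{|E|^2|K|^2}+\re\av{\bar E^2K^2}\ge\av{|K|^2}-L^{-21}\tau^2.
\]
Since $\av{|K|^2}=\|h\lambda^*\|^2/|\lambda|^2$, this proves \eqref{d2}.
\end{proof}

\section{Stability theorems}\label{sec:stable}

No mask can reveal the constant phase of an individual projection. The best that diffraction data can control is therefore
\[
D(f,g)=\Big(\sum_{s\in\cS}\dist(P_sf,P_sg)^2\Big)^{1/2}.
\]
The first theorem shows that one random mask nearly achieves this. It is a quantitative counterpart of the reduction to CT in \cite{F1}.

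\begin{thm}[Stable reduction to CT with unknown phases]\label{thm:reduction}
Let $f$ be spread for a rocked scheme. With probability at least $1-n^{-5}$, every object $g$ satisfies
\[
\|b(g)-b(f)\|\le D(f,g)\le5L^{22}\|b(g)-b(f)\|+n^{-\log n}\dist(f,g).
\]
\end{thm}

\begin{rmk}
As in \cite{F1}, the object $f$ is fixed before the mask is drawn. The competitor $g$ may depend on the mask, and it need be neither spread nor close to $f$.
\end{rmk}

\begin{proof}
The first inequality follows from Parseval's identity. For the second, apply Proposition \ref{prop:dichotomy} to $X=gg^*$. Now $\lambda_s$ is a scalar and $\|h_s\lambda_s^*\|=|\lambda_s|\tau_s$, which is incompatible with \eqref{d2}. So $\cS''$ is empty, and \eqref{d1} yields
\[
\tau\le2L^{22}\rho+\tfrac12e^{-L^2}\|g^\perp\|.
\]
By \eqref{norms}, $\dist(P_sf,P_sg)\le\tau_s+\big||\lambda_s|-\beta_s\big|\le2\tau_s+\rho_s$. Finally, $\|g^\perp\|\le\dist(f,g)$.
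\end{proof}

To pass from the views to the object, let $\kappa(f)\in[1,\infty]$ be the least constant such that every object $g$ satisfies
\begin{equation}\label{kappa}
\min_{\alpha\in\C}\|P(g-\alpha f)\|\le\kappa(f)\Big(\sum_s\min_{\alpha_s\in\C}\|P_s(g-\alpha_sf)\|^2\Big)^{1/2}.
\end{equation}
This \emph{synchronization constant} does not involve the mask.

Suppose we are given amplitudes $y\ge0$ with $\|y-b(f)\|\le\varepsilon$. Start from arbitrary unit vectors $z_s\in\C^\Omega$, $s\in\cS$, and repeat the following steps for $i=1,2,\dots$
\begin{enumerate}
\item Let $X_i$ minimize $\sum_s\tr\big[(I-z_sz_s^*)P_sXP_s^*\big]$ subject to $X\succeq0$ and $\|b(X)-y\|\le\varepsilon$.
\item Replace each $z_s$ by a leading unit eigenvector of $P_sX_iP_s^*$.
\item Write $X_i=GG^*$ and output $g_i=Gv$, where $v$ is a leading unit right singular vector of $PG$.
\end{enumerate}
Since $(\sqrt x-y)^2=x-2y\sqrt x+y^2$ and $y\ge0$, step (1) can be written as a semidefinite program of size polynomial in $n$.

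\begin{thm}[Global convergence]\label{thm:algorithm}
Consider a rocked scheme with $\|Pg\|\ge\|g\|$ for all objects $g$. Let $f$ be spread, with $\kappa(f)\le n^{\log n}$. With probability at least $1-n^{-5}$, for all such $y,\varepsilon$, all starting vectors and all $i\ge1$,
\[
\dist(Pg_i,Pf)\le C\kappa(f)\big(L^{22}\varepsilon+2^{-i}\|Pf\|\big).
\]
\end{thm}

\begin{proof}
The hypotheses and \eqref{kappa} give $[X]^2\le2\tau^2$ for every $X\succeq0$. Every feasible $X$ has $\rho\le2\varepsilon$. Let $\sigma_s=\|z_sz_s^*-e_se_s^*\|$, the sine of the angle between $z_s$ and $e_s$, and let $\Phi^2=\sum_s\beta_s^2\sigma_s^2$.

In step (1), the matrix $ff^*$ is feasible and has objective value $\Phi^2$. By \eqref{norms}, the minimizer satisfies
\[
\tau_s\le\|(I-z_sz_s^*)P_sG\|_F+\sigma_s(\beta_s+\rho_s).
\]
Hence
\begin{equation}\label{half1}
\tau\le2\Phi+\rho.
\end{equation}

Now let $z_s,\sigma_s,\Phi$ denote the values after step (2). A leading eigenvector gives a best rank-one approximation, so $\|(I-z_sz_s^*)P_sG\|_F\le\tau_s$. Thus $|\lambda_s|\sigma_s\le2\tau_s$, and by \eqref{norms}
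\[
\beta_s\sigma_s\le3\tau_s+\rho_s\qquad\text{for every }s.
\]
For $s\in\cS''$ there is a better bound. Drop the subscript and write $z=\alpha e+x$ with $x\perp e$. The leading eigenvalue $\zeta$ is at least $|\lambda|^2$, and the component of the eigenvalue equation orthogonal to $e$ reads
\[
(\zeta-hh^*)x=\alpha\,h\lambda^*.
\]
By \eqref{d2} and \eqref{norms}, $\sigma_s=\|x\|\le CL^{-1/4}\tau_s/|\lambda_s|$ and $\beta_s\le2|\lambda_s|$. So $\beta_s\sigma_s\le CL^{-1/4}\tau_s$ on $\cS''$. Using \eqref{d1} on $\cS'$, we obtain
\begin{equation}\label{half2}
\Phi\le CL^{-1/4}\tau+4L^{22}\rho\le\tau/4+4L^{22}\rho.
\end{equation}
By \eqref{half1} and \eqref{half2}, $\tau(X_{i+1})\le\tau(X_i)/2+18L^{22}\varepsilon$. Initially $\Phi\le\|Pf\|$, so
\[
\tau(X_i)\le2^{2-i}\|Pf\|+36L^{22}\varepsilon.
\]

It remains to examine step (3). Apply \eqref{kappa} to each column of $G$. The part of $PG$ orthogonal to $Pf$ then has Frobenius norm at most $\kappa\tau$, where $\kappa=\kappa(f)$. Consequently the part of $Pg_i$ orthogonal to $Pf$ has norm at most $\kappa\tau$, and $\|Pg_i\|=\|PG\|$ is within $\kappa\tau$ of $\|PG\|_F$. The latter is within $\rho$ of $\|Pf\|$. Therefore $\dist(Pg_i,Pf)\le3\kappa\tau+\rho$.
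\end{proof}

\begin{rmk}
Exact minimization is unnecessary. If $X_i$ violates the data constraint by $\delta$ and exceeds the minimum by $\delta^2$, the same proof gives the bound with $\varepsilon+\delta$ in place of $\varepsilon$. The number of programs to be solved is logarithmic in the desired accuracy.
\end{rmk}

Next we show that synchronization is a real obstruction, for every choice of directions.

\begin{thm}[Exponential instability]\label{thm:lower}
Let $\cT$ be any set of $m$ directions with slopes in $[-2,2]^2$, where $n\le m\le n^2$. There are objects $f,g$ with $\dist(f,g)>0$ such that
\[
\Big(\sum_{t\in\cT}\dist(f_t,g_t)^2\Big)^{1/2}\le Cn^3e^{-cn^2/m}\dist(f,g).
\]
If $m\le n^2L^{-1404}$, both objects can be taken spread.
\end{thm}

\begin{rmk}
The left side dominates the difference of the amplitudes for all masks bounded by $1$, even if a different mask is used in each direction or the patterns are oversampled. The pair $f,g$ does not depend on the masks. The proof does not use the gap between object and mask, so it applies to the centered grid of \cite{F1} as well.
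\end{rmk}

\begin{proof}
We construct two components such that every direction is almost blind to one of them. In this proof put $q=\lfloor n/2\rfloor$, $\ell=\lceil C_0m/n\rceil$ and $r=\lfloor q/\ell\rfloor$, where $C_0$ is a large constant. Then $r\ge cn^2/m-1$, and $\varphi=\varphi_{\ell,r}$ can be placed in $\lb0,q-1\rb$. For $\omega$ in the torus $(\R/p\Z)^3$ define the wave packet
\[
u(x)=\varphi(x_1)\varphi(x_2)\varphi(x_3)e^{2\pi\im\,\omega\cdot x/p}.
\]
We have $\widehat u(\omega)=\|u\|_1=1$. By \eqref{spline}, $|\widehat u|\le2^{-r}$ at sup-distance $p/\ell$ or more from $\omega$ on the torus.

Call $t$ \emph{near} if one of its sample points in \eqref{slice} is closer than $p/\ell$ to $\omega$. For uniformly random $\omega$ this has probability at most $40/\ell$. Indeed, take $t=z(a)$ and fix $\omega_1,\omega_2$. The relevant $\xi$ lie in at most four boxes of side $2p/\ell$, and on each box $a\cdot\xi$ varies by at most $8p/\ell$. So $\omega_3$ must lie in a set of measure at most $40p/\ell$.

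We can therefore fix $\omega$ with at most $80m/\ell\le80n/C_0$ near directions. We may also assume $\widehat u(0)\ne0$, which holds for almost every $\omega$. For large $C_0$ we have $(80n/C_0)p^2+1<q^3$. Hence there is a unit vector $v$ supported in $\lb0,q-1\rb^3$ such that
\[
\widehat v(\omega)=0,\qquad v_t=0\quad\text{for all near }t.
\]
Choose its phase so that $\widehat u(0)\pm\widehat v(0)\ne0$. Then no projection of $u\pm v$ vanishes.

To make the projections spread, let $Z$ have independent standard complex Gaussian entries on $\lb n,n+q-1\rb^3$, and define the objects
\[
f=Z*(u+v),\qquad g=Z*(u-v).
\]
For near $t$ we have $f_t=g_t$. For the other directions, \eqref{slice} and \eqref{basic} give
\begin{equation}\label{far}
\|f_t+g_t\|\le2^{1-r}\|Z_t\|\le2^{1-r}\sqrt n\,\|Z\|.
\end{equation}

A nonzero centered complex Gaussian vector $Y$ with covariance eigenvalues $\zeta_i$ satisfies
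\begin{equation}\label{ball}
\Prob\big(\|Y\|^2\le x\,\E\|Y\|^2\big)\le e\prod_i\Big(1+\frac{\zeta_i}{x\sum_l\zeta_l}\Big)^{-1}\le ex.
\end{equation}
So with probability at least $0.9$,
\begin{equation}\label{Z}
\|Z\|\le10q^{3/2},\qquad|\widehat Z(\omega)|\ge q^{3/2}/10,\qquad\|Z*v\|\ge q^{3/2}/10.
\end{equation}
Let $\delta$ be the norm of
\[
g-e^{\im\theta}f=(1-e^{\im\theta})Z*u-(1+e^{\im\theta})Z*v.
\]
Evaluating the Fourier transform at $\omega$ gives $|1-e^{\im\theta}|\,|\widehat Z(\omega)|\le n^{3/2}\delta$, so $|1-e^{\im\theta}|\le C\delta$. Since $\|Z*u\|\le\|Z\|$, it follows from \eqref{Z} that $|1+e^{\im\theta}|\le C\delta$ as well. Hence $\dist(f,g)\ge c$. Together with \eqref{far}, this proves the inequality.

Finally, $f_t$ is a Gaussian combination of $q^3$ unitary translates of $(u+v)_t$. The $q^2$ translates belonging to one depth are distinct integer shifts of one vector. Therefore
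\[
\E\|f_t\|^2=q^3\|(u+v)_t\|^2,\qquad\E|f_t(k)|^2\le q\|(u+v)_t\|^2.
\]
Use the Gaussian tail bound for the entries, and \eqref{ball} with $x=1/(100m)$ for the norms. With probability at least $0.9$, every $t\in\cT$ satisfies
\[
\|f_t\|_\infty^2\le CmLn^{-2}\|f_t\|^2,
\]
and the same holds for $g$. The factor is at most $\eta^2$ when $m\le n^2L^{-1404}$. Choose $Z$ satisfying both this and \eqref{Z}.
\end{proof}

Before stating the final result, we bound $\kappa(f)$ for two explicit schemes. Let $\mathcal A=\Delta\Z\cap[-1,1]$. Multiplying $\widehat f$ by a linear phase to recenter the cube makes its angular frequencies at most $\pi n/p\le1/2$ in each variable. This does not change $|\widehat f|$, and we do it whenever we differentiate.

\begin{ex}[Single-axis tilt series]\label{ex:tilt}
Let
\[
\cT_1=\{z(\alpha,0),\ x(0,\alpha):\ \alpha\in\mathcal A\}.
\]
Its rocked scheme has $O(nL^{50})$ distinct directions. We first check that CT is stable for $\cT_1$. Let $\omega\in\Z_p^3$. If $|\omega_3|\le|\omega_1|$, then $\omega$ is within $1/20$ of a sample point $(\omega_1,\omega_2,-\alpha\omega_1)$. Otherwise it is within $1/20$ of a sample point $(-\alpha\omega_3,\omega_2,\omega_3)$. Distinct lattice points receive distinct sample points.

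On a lattice line parallel to an axis, the integral of $|\partial\widehat g|^2$ over a period is at most one quarter of the sum of $|\widehat g|^2$ over its $p$ lattice points. By Cauchy--Schwarz, the squared differences between the lattice values and the sample values sum to at most $p^3\|g\|^2/40$. The squared lattice values sum to $p^3\|g\|^2$. Hence
\begin{equation}\label{CT}
\|Pg\|^2\ge\sum_{t\in\cT_1}\|g_t\|^2\ge(1-40^{-1/2})^2p\|g\|^2\ge n\|g\|^2.
\end{equation}

All Fourier slices contain the origin, and this can be used to synchronize them. Let
\[
\Lambda(f)=n^{3/2}\|f\|/|\widehat f(0)|\ge1,
\]
the ratio of the root mean square of $f$ to the modulus of its mean. Given $g$ and numbers $\alpha_s$, put $\alpha=\widehat g(0)/\widehat f(0)$. For $s=(t,j)$, summing over pixels and using \eqref{basic} gives
\[
\chi(j)|\alpha-\alpha_s|\,|\widehat f(0)|\le p\,\|P_s(g-\alpha_sf)\|.
\]
Since $\|P_sf\|\le\chi(j)\sqrt n\|f\|$, we get $\|P_s(g-\alpha f)\|\le(1+8\Lambda(f))\|P_s(g-\alpha_sf)\|$. Thus
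\begin{equation}\label{k1}
\kappa(f)\le9\Lambda(f).
\end{equation}
\end{ex}

\begin{ex}[Full grid of directions]\label{ex:full}
Let
\[
\cT_2=\{x(a),\ y(a),\ z(a):\ a\in\mathcal A^2\}\supset\cT_1.
\]
Its rocked scheme has $O(n^2)$ distinct directions. Now every \emph{pair} of frequencies lies close to a common slice. For objects $f\ne0$ and $g$ consider
\[
F(\omega,\omega')=\widehat f(\omega)\widehat g(\omega')-\widehat g(\omega)\widehat f(\omega'),\qquad M=\max|F|.
\]
The mean of $|F|^2$ is $2\|f\|^2\|g^\perp\|^2$, so $M\ge\|f\|\|g^\perp\|$.

By Bernstein's inequality, moving one coordinate by $\delta$ changes $|F|$ by at most $\delta/2$ times its maximum on that line. Restrict the six coordinates to integers one at a time. Each restriction retains at least $3/4$ of the maximum, so there are $\omega,\omega'\in\Z_p^3$ with $|F(\omega,\omega')|\ge(3/4)^6M\ge M/6$.

Some plane contains $0,\omega,\omega'$. After permuting the axes, its normal is $(a,1)$ with $|a|_\infty\le1$. Rounding $a$ to $\mathcal A^2$ moves $\omega_3$ and $\omega_3'$ by at most $1/10$ each. Hence some $t\in\cT_2$ has two sample points at which $|F|\ge M/6-M/10=M/15$. The sum of $|F|^2$ over all pairs of sample points of $t$ equals $2p^4\|f_t\|^2\min_\alpha\|g_t-\alpha f_t\|^2$. By \eqref{basic},
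\[
\|g^\perp\|\le Cn^{5/2}\min_\alpha\|g_t-\alpha f_t\|.
\]
Since $\|P\|^2\le n|\cS|\le Cn^3L^{100}$, every object $f\ne0$ satisfies
\begin{equation}\label{k2}
\kappa(f)\le Cn^4L^{50}.
\end{equation}
\end{ex}

Theorems \ref{thm:algorithm} and \ref{thm:lower}, combined with \eqref{CT}, \eqref{k1} and \eqref{k2}, give the final result.

\begin{thm}[Number of patterns for stable recovery]\label{thm:final}
Let $g_i$ be the output of the iteration for data with noise level $\varepsilon\ge0$.
\begin{enumerate}
\item[(a)] The rocked scheme over $\cT_2$ uses one random mask and $O(n^2)$ patterns. For every spread $f$, with probability at least $1-n^{-5}$,
\[
\dist(g_i,f)\le n^4\big(\varepsilon+2^{-i}\|Pf\|\big)\qquad\text{for all }i\ge1.
\]
\item[(b)] For any $m$ directions with slopes in $[-2,2]^2$ and $n\le m\le n^2L^{-1404}$, there are two spread objects whose distance is positive and exceeds the distance between their amplitudes by the factor $\exp(cn^2/m)$, for every choice of phase masks.
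\item[(c)] The rocked scheme over $\cT_1$ uses one random mask and $O(nL^{50})$ patterns. For every spread $f$ with $9\Lambda(f)\le n^{\log n}$, with probability at least $1-n^{-5}$,
\[
\dist(g_i,f)\le\frac{C\Lambda(f)}{\sqrt n}\big(L^{22}\varepsilon+2^{-i}\|Pf\|\big)\qquad\text{for all }i\ge1.
\]
\end{enumerate}
\end{thm}

\section{Conclusion and discussions}\label{sec:conclude}

Tomographic phase retrieval consists of two phase problems. The first is the phase across each diffraction pattern, and one random mask with a slight rocking resolves it at polylogarithmic cost (Theorem \ref{thm:reduction}). The second is the relative phase between directions, which no mask affects. It is the second problem that separates the $n$ patterns needed for uniqueness from the $n^{2-o(1)}$ needed for worst-case stability.

A nonzero mean serves as a phase reference shared by all views. If $\Lambda(f)$ is bounded, the error in Theorem \ref{thm:final}(c) is within a factor $CL^{22}$ of the bound $\varepsilon/\sqrt n$ that \eqref{CT} gives for CT with full complex data. By Remark \ref{rmk:spread}, this covers every object whose mean is a fixed fraction of its maximum modulus.

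The results also bound the dose. Suppose the views of the rocked tilt series are recorded as Poisson counts with means proportional to $b_s(f)^2$, with $\mathcal N$ photons expected in total. A Poisson variable $Y$ satisfies $\E(\sqrt Y-\sqrt{\E Y})^2\le1$. The rescaled square roots of the counts therefore have $\E\|y-b(f)\|^2\le|\cS|N\|Pf\|^2/\mathcal N$. By Theorem \ref{thm:algorithm} and Markov's inequality, the relative error in $Pf$ is at most $C\Lambda(f)L^{72}(n^3/\mathcal N)^{1/2}$ with probability $0.9$, once the iteration has converged. So, for bounded $\Lambda(f)$, polylogarithmically many photons per voxel give any fixed accuracy in this norm.

The positive results are asymptotic. The powers of $\log n$ are large, and we have not tried to reduce them. The gap between object and mask enters through Lemma \ref{lem:parallax}(a): a layer in the plane of the mask does not move under a tilt, and our proof does not cover that geometry. We also do not know whether the lower bound $\exp(cn^2/m)$ is attained for intermediate $m$, or whether a single mask can serve all spread objects simultaneously.

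\end{document}
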